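# Agnostic Learning for Mixtures of Linear Regressions: Approximation Scheme, Generalization and Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of fitting $k$ linear functions under the min-loss, which charges each example the smallest of its $k$ squared residuals. The covariates are standard Gaussian in $\mathbb R^d$, and the labels follow no model. Earlier algorithms for this agnostic problem either start near an optimal solution or take time exponential in $d$. We prove that, for every fixed $k$ and $\gamma>0$, one can find $k$ linear functions with loss at most $(1+\gamma)\mathrm{OPT}+\varepsilon$ using $\mathrm{poly}(d,1/\varepsilon)$ samples and time. The labels need only a bounded fourth moment. There is no warm start, no separation condition, and no lower bound on the fraction of the data that each function serves. The proof rests on a semidefinite relaxation of Gaussian optimal transport and on a packing bound for linear functions that fit a rare subset of the data. We also show that, for statistical query algorithms, the degree of the polynomial must grow as $\gamma\to0$, already when $k=2$.

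## 1 Introduction

We study agnostic learning for mixtures of linear regressions (MLR). Fitting several linear functions to one data set is a standard way to describe a population made of unlabeled subgroups (Späth, 1979; De Veaux, 1989). Most of the theory assumes that each label comes from a linear function chosen independently of the covariate. The agnostic formulation of Pal et al. (2022) drops this assumption. A tuple $W=(w_1,\dots,w_k)$ of vectors in $\mathbb R^d$, which we call *lines*, predicts $k$ values and is charged for the best one:
$$
L(W)=\mathbb E\min_{j\le k}\,(y-w_j^\top x)^2,\qquad \mathrm{OPT}=\inf_W L(W).
$$
Throughout, $x\sim\mathcal N(0,I_d)$, while the conditional law of $y$ is arbitrary. Some assumption on $x$ is needed for a multiplicative guarantee, since for general designs it is NP-hard to decide whether two lines fit the data exactly (Yi et al., 2014).

The usual methods for this objective are alternating minimization and Expectation-Maximization (EM). Pal et al. (2022), Ghosh and Mazumdar (2024) and Ghosh (2026) proved that they converge to a neighborhood of the loss minimizer without a generative model. These guarantees are local: they require an initialization close to the minimizer, together with regularity conditions on the optimal clusters. Pal et al. (2022) also gave a global method, which enumerates the partitions of a subsample and takes time exponential in $d$. This leaves open whether the min-loss can be approximately minimized in polynomial time from scratch. To our knowledge, even a constant-factor approximation was not known for $k=2$.

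Two difficulties arise. First, an important line may serve only a $\mathrm{poly}(\varepsilon)$ fraction of the data, on which the covariates need not look Gaussian. Second, the optimal lines may be impossible to identify. For example, if $y$ is independent of $x$, then a short pair $(w,-w)$ improves on the zero predictor by the same amount in every direction.

In this work, we resolve the question for every fixed $k$ and every approximation factor above one. Our **contributions** are as follows:

- In Theorem 3.1, we give a polynomial-time approximation scheme for the empirical min-loss on a Gaussian design. It succeeds for all bounded label vectors, including labels chosen after seeing the design.
- In Theorem 4.1, we obtain a proper agnostic learner with loss $(1+\gamma)\mathrm{OPT}+\varepsilon$ and cost $\mathrm{poly}(d,1/\varepsilon)$.
- In Theorem 4.2, we show that no statistical query algorithm achieves this guarantee with an exponent of $d$ that is independent of $\gamma$.

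### 1.1 Related works

**Generative mixtures:** When the data follow an MLR model, EM has been analyzed by Balakrishnan et al. (2017) and Kwon et al. (2021), among others. Diakonikolas and Kane (2020) learned the model in quasi-polynomial time, and Cao et al. (2026) did so in time polynomial in all parameters. Zhou (2026) gave a polynomial-time algorithm when the largest of the $k$ responses is observed. These algorithms use the mechanism that generates the labels. From Diakonikolas and Kane (2020) and Cao et al. (2026) we borrow the idea of refining and pruning a list of candidates one scale at a time. Without a model, the size of that list needs a different bound (Lemma A.4).

**Agnostic and list-decodable learning:** Approximation schemes of the form $(1+\gamma)\mathrm{OPT}+\varepsilon$ are known for a halfspace (Daniely, 2015) and for a ReLU (Diakonikolas et al., 2020). Diakonikolas et al. (2021a, 2025) isolate the directions on which the labels depend and average over the others. We use this principle too, but their cost is exponential in a power of $1/\varepsilon$. List-decodable regression (Karmalkar et al., 2019; Raghavendra and Yau, 2020) uses pseudo-expectations to find a line serving an $\alpha$ fraction of the data in time $d^{\mathrm{poly}(1/\alpha)}$. In our problem $\alpha$ can be polynomially small.

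**Clustering and transport:** Our outer loop adapts the peeling argument of Kumar et al. (2010) for $k$-means. Our inner loop is an energy argument of the kind used for weak regularity (Frieze and Kannan, 1999). Talagrand's (1996) inequality implies that a set of Gaussian measure $\alpha$ looks Gaussian outside $\mathcal O(\log(1/\alpha))$ directions, in analogy with Chang's (2002) lemma. We show how to find such directions in polynomial time, using the dual form of transport inequalities (Bobkov and Götze, 1999) to pass to finite samples.

## 2 Preliminaries

**Empirical loss:** Given $(x_i,y_i)_{i\le n}$, we write
$$
L_n(W)=\frac1n\sum_{i=1}^n\min_j\,(y_i-w_j^\top x_i)^2 .
$$

**Pseudo-couplings:** A *pseudo-expectation* of degree $2m$ is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2m$ in a variable $g\in\mathbb R^d$, such that $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}p^2\ge0$ whenever $\deg p\le m$. Let $\psi(g)$ be the vector of orthonormal Hermite polynomials of degrees $1,\dots,2m$.

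**Definition 2.1.** A *pseudo-coupling of order* $m\ge2$ for $I\subseteq[n]$ is a family $(\tilde{\mathbb E}_i)_{i\in I}$ of pseudo-expectations of degree $2m$ with $\big\|\frac1{|I|}\sum_{i\in I}\tilde{\mathbb E}_i\psi(g)\big\|\le 1/m$. Its *displacement matrix* is
$$
T_I=\frac1{|I|}\sum_{i\in I}\tilde{\mathbb E}_i\,(g-x_i)(g-x_i)^\top\succeq0 .
$$

A pseudo-coupling relaxes a plan for transporting the points $(x_i)_{i\in I}$ to the standard Gaussian measure $\nu$. By the Hermite expansion, every polynomial $p$ of degree at most $2m$ satisfies
$$
\Big|\frac1{|I|}\sum_{i\in I}\tilde{\mathbb E}_i\,p-\mathbb E_\nu\, p\Big|\le\frac{\|p\|_{L^2(\nu)}}m. \tag{1}
$$

**Notation:** We write $\|v\|$ for the Euclidean norm, $\|v\|_S^2=v^\top Sv$, and $\mathsf W_2$ for the quadratic Wasserstein distance. Running time counts operations on real numbers. Gaussian draws and eigendecompositions are treated as primitives of polynomial cost.

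## 3 Existence of an approximation scheme

Our main result concerns the empirical problem. Only the design is random.

**Theorem 3.1.** *For every $k\ge1$ and $\gamma\in(0,1)$ there are a constant $C=C(k,\gamma)$ and a randomized algorithm with running time $n^C$ for which the following holds. Let $\varepsilon\in(0,1)$, let $n\ge(2d/\varepsilon)^C$, and let $x_1,\dots,x_n$ be independent $\mathcal N(0,I_d)$ vectors. With probability at least $1-\varepsilon$, the design is such that for every $y\in[-1,1]^n$ the algorithm returns, with probability at least $1-\varepsilon$, a tuple $\widehat W$ of $k$ lines satisfying*
$$
L_n(\widehat W)\le(1+\gamma)\inf_WL_n(W)+\varepsilon .
$$
*The returned lines have norm at most $n^{1/20}$.*

The exponent does not depend on $\varepsilon$. The guarantee is therefore multiplicative even when the optimal loss is polynomially small, which is the regime in which rare clusters matter. The algorithm has three parts.

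**Inner loop:** We group the examples by their current residuals and compute a pseudo-coupling for each group. The average displacement matrix has trace $\mathcal O(\log n)$, so its leading eigenspace has a net of polynomial size. One of two things then happens. Either a step in this net brings a line closer to its target, or the remaining errors act like Gaussian noise that is independent of the residuals. We repeat this at decreasing scales. A packing bound keeps the list of candidates polynomial across all $\mathcal O(\log n)$ scales.

**Outer loop:** We restrict attention to the examples that the lines found so far fit poorly. For a suitable threshold, a new line serves a constant fraction of these examples. At most $k$ rounds are needed.

**Rounding:** The part of an optimal tuple that acts like independent noise is not recovered. We replace it by random vectors that produce noise with nearly the same covariance.

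The proof is in Appendix A. It obtains one constant by compactness, and we do not estimate $C(k,\gamma)$.

## 4 Understanding agnostic learning of MLR

### 4.1 Analysis of generalization

We now pass to the population loss. The moment condition below also fixes the scale of the additive error.

**Theorem 4.1 (Proper agnostic learning).** *For every $k\ge1$ and $\gamma\in(0,1)$ there are a constant $C=C(k,\gamma)$ and an algorithm with the following guarantee. Let $(x,y)$ have any law with $x\sim\mathcal N(0,I_d)$ and $\mathbb Ey^4\le1$. Given $\varepsilon\in(0,1)$, the algorithm uses at most $(2d/\varepsilon)^C$ samples and operations. With probability at least $1-\varepsilon$, it returns $k$ lines with*
$$
L(\widehat W)\le(1+\gamma)\mathrm{OPT}+\varepsilon .
$$

**Remark 4.1.** The benchmark ranges over all tuples, with no bound on their norms. The line that explains an example may depend on $x$ in any way, and so may the noise. The proof is in Appendix B.1.

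### 4.2 Dependence on the approximation factor

It is natural to ask whether $\gamma$ can be moved out of the exponent. We give evidence against this in the statistical query (SQ) model. An SQ algorithm submits functions $\phi(x,y)\in[-1,1]$ and receives $\mathbb E\phi$ up to an adversarial error, called the tolerance.

**Theorem 4.2.** *For every integer $p\ge1$ there is $\gamma>0$ such that the following holds for $k=2$ and all large $d$. No SQ algorithm making at most $d^p$ queries of tolerance $d^{-p}$ achieves $L(\widehat W)\le(1+\gamma)\mathrm{OPT}+\gamma$ with probability $2/3$ on every law with $x\sim\mathcal N(0,I_d)$ and $y\in\{0,1\}$.*

For $k=1$, least squares attains $\mathrm{OPT}+\varepsilon$ in polynomial time, so the obstruction appears with the second line. The proof, in Appendix B.2, follows the duality method of Diakonikolas et al. (2021b). The theorem applies only to SQ algorithms, and we do not claim that our algorithm is one.

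## 5 Conclusions

We have shown that, with Gaussian covariates, the min-loss of any fixed number of lines admits a polynomial-time approximation scheme. The result needs no model for the labels and no initialization. The scheme is not practical, and the best exponent as a function of $k$ and $\gamma$ remains unknown. It would also be interesting to treat log-concave covariates, and to decide whether a simple variant of EM attains a constant factor from a random start.

## A Proof of the theorem in Section 3

In this appendix, a *constant* depends only on $k$ and $\gamma$. Constants are fixed in the following order.

1. The lemmas below are used with finitely many values of their parameters $\beta,b,\eta$. These values depend only on $k$ and $\gamma$.
2. The order $m$ and an exponent $A\ge1$ are taken large enough for all these uses.
3. A constant $C_1\ge20$ is taken large enough for Lemma A.1.

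Put $M=n^{1/C_1}$ and $H=\log M$. By enlarging $C$ in Theorem 3.1, we may assume that $M\ge d$ and that $\varepsilon M$ exceeds any given constant. *Polynomial* means $M^{\mathcal O(1)}$. We let $P$ be the uniform law on $[n]$ and regard $x$ and $y$ as functions of the index $i$.

### A.1 Properties of the design

**Lemma A.1.** *With probability at least $1-1/M$, the following hold.*

*(a) Every $I\subseteq[n]$ with $P(I)\ge M^{-A}$ has a pseudo-coupling of order $m$ with $\operatorname{tr}T_I\le6AH$, and one can be computed in polynomial time.*

*(b) For every matrix $B\succeq0$, $\ \mathbb E_P\,e^{-x^\top Bx/2}\le\det(I_d+B)^{-1/2}+M^{-A}$.*

*(c) For every $i$, $\ \big|\|x_i\|-\sqrt d\big|\le2\sqrt{\log n}$. In particular, $\|x_i\|\le M$.*

*Proof.* By Gaussian concentration, (c) fails with probability at most $2/n$. For (b), the function $e^{-x^\top Bx/2}$ is an average of indicators of sets $\{x^\top Bx<t\}$, and its Gaussian mean is $\det(I_d+B)^{-1/2}$. These sets have VC dimension $\mathcal O(d^2)$, so the VC inequality gives (b) when $C_1$ is large.

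For (a), let $\mathcal B$ be the centered ball of radius $2M\sqrt d$. Markov's inequality gives $\nu(\mathcal B^c)\le1/(4M^2)$. Since $\mathbb E_\nu\psi=0$, Bessel's inequality then gives $\|\mathbb E_\nu[\psi\mid\mathcal B]\|\le1/M$. For $\|c\|\le M$, define
$$
Q_c(x)=\min_{g\in\mathcal B}\big\{\|x-g\|^2+c^\top\psi(g)\big\}.
$$
Suppose that $F=\{Q_c>t\}$ has positive measure. By Proposition C.1 and the triangle inequality, $\nu(\cdot\mid F)$ and $\nu(\cdot\mid\mathcal B)$ have a coupling $(x,g)$ with $\mathbb E\|x-g\|^2\le4\log(1/\nu(F))+1$. Averaging the definition of $Q_c$ over this coupling gives $t\le4\log(1/\nu(F))+2$. Hence
$$
\nu(Q_c>t)\le e^{-(t-2)/4}.
$$

Let $t_0=2+4AH$. Under $\nu$, the variable $(Q_c-t_0)_+$ has mean at most $4M^{-A}$, and its sub-exponential norm is bounded by an absolute constant. It is Lipschitz in $c$ with constant $\sup_{\mathcal B}\|\psi\|=M^{\mathcal O(m)}$, and $c$ has at most $(d+1)^{2m}$ coordinates. For large $C_1$, Bernstein's inequality and a net over $c$ show that, with probability at least $1-1/(3M)$,
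$$
\sup_{\|c\|\le M}\mathbb E_P(Q_c-t_0)_+\le5M^{-A}.
$$
On this event, $\frac1{|I|}\sum_{i\in I}Q_c(x_i)\le t_0+5\le5AH$ for all $c$ and all $I$ with $P(I)\ge M^{-A}$.

Let $(\pi_i)_{i\in I}$ range over probability measures on $\mathcal B$. The minimax theorem gives
$$
\min_{(\pi_i)}\Big\{\frac1{|I|}\sum_{i\in I}\mathbb E_{\pi_i}\|x_i-g\|^2+M\Big\|\frac1{|I|}\sum_{i\in I}\mathbb E_{\pi_i}\psi\Big\|\Big\}
=\max_{\|c\|\le M}\frac1{|I|}\sum_{i\in I}Q_c(x_i)\le5AH .
$$
A minimizer is a pseudo-coupling with $\operatorname{tr}T_I\le5AH$ and moment error at most $5AH/M\le1/(2m)$.

Finally, the pseudo-couplings with $\operatorname{tr}T_I\le6AH$ form a semidefinite feasible set of polynomial dimension. This set has polynomial diameter, because the moment matrices are positive semidefinite and their average has polynomial trace. Mix each $\pi_i$ with $\nu$, giving $\nu$ weight $M^{-3}$. Every moment matrix is then at least $M^{-3}$ times the identity in the Hermite basis, and the other two constraints retain constant slack. The feasible set thus contains a ball of inverse polynomial radius, and the ellipsoid method finds a point in it in polynomial time. ∎

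We assume (a)–(c) for the rest of Appendix A, and we fix any $y\in[-1,1]^n$.

### A.2 From pseudo-couplings to couplings

The next lemma turns a pseudo-coupling into a true coupling on any projection of dimension at most $k$.

**Lemma A.2.** *For every $\eta>0$ there are $m_0$ and $K$, depending only on $k$ and $\eta$, with the following property. Consider a pseudo-coupling of order $m\ge m_0$ for $I$, and a matrix $V$ with at most $k$ rows, each of norm at most one. For $i$ uniform in $I$,*
$$
\mathsf W_2^2\big(\mathrm{Law}(Vx_i),\,\mathcal N(0,VV^\top)\big)\le\eta+K\operatorname{tr}(VT_IV^\top).
$$

*Proof.* Put $\Delta=\operatorname{tr}(VT_IV^\top)$. The triangle inequality for positive semidefinite forms and (1) give
$$
\Big|\big(\mathbb E_i\|Vx_i\|^2\big)^{1/2}-\big(\mathbb E_i\tilde{\mathbb E}_i\|Vg\|^2\big)^{1/2}\Big|\le\sqrt\Delta,
\qquad
\big|\mathbb E_i\tilde{\mathbb E}_i\|Vg\|^2-\operatorname{tr}VV^\top\big|\le\frac{2k}m. \tag{2}
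$$
In particular, $\mathsf W_2^2\le4\Delta+10k$ always holds. It suffices to show that $\mathsf W_2\to0$ along every sequence of instances, in any dimensions, with $m\to\infty$ and $\Delta\to0$. Indeed, there are then $m_0$ and $\Delta_0>0$ such that $m\ge m_0$ and $\Delta\le\Delta_0$ imply $\mathsf W_2^2\le\eta$. We can take $K=4+10k/\Delta_0$.

Passing to subsequences, assume that the number of rows is fixed and $VV^\top\to G$. Fix a vector $\omega$ and put $z=V^\top\omega$. By Lemma C.1, for each $i$ there is a law on $\mathbb R$ whose moments of orders $l\le2m-1$ are $\tilde{\mathbb E}_i(z^\top g)^l$. Draw $i$ uniformly from $I$, and then draw $Y$ from this law.

By (1), each fixed moment of $Y$ converges to that of $\mathcal N(0,\omega^\top G\omega)$, so $Y$ converges to this law. Moreover,
$$
\mathbb E(Y-z^\top x_i)^2=z^\top T_Iz\le\|\omega\|^2\Delta\to0 .
$$
Thus $\omega^\top Vx_i$ has the same limit. By the Cramér–Wold theorem, $Vx_i$ converges in law to $\mathcal N(0,G)$. Its second moment converges by (2), and Proposition C.2 completes the proof. ∎

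### A.3 Analysis of the inner loop

Call a law $\mu$ on $[n]$ *admissible* if it is given as
$$
\mu=\frac1q\sum_{l=1}^qP(\cdot\mid R_l),\qquad q\le k,\quad P(R_l)\ge M^{-8}.
$$
Then $\mu\le M^8P$. We associate with $\mu$ the matrix $S=I_d+\mathbb E_\mu xx^\top$.

For a tuple $U=(u_j)$ of at most $k$ lines, put $a_j=y-u_j^\top x$. Let $\bar a_j$ be $a_j$ rounded down to a multiple of $M^{-2}$. Two indices lie in the same *cell* of $U$ if they belong to the same sets $R_l$ and have the same values of all $\bar a_j$. The law $\mu$ is uniform within each cell.

**Definition A.1.** Given tuples $W$ and $U$, put $v_j=w_j-u_j$ and $G=(v_j^\top v_l)_{j,l}$. A *Gaussian substitute* is a random vector $\xi$, drawn from a law that depends on $i$, such that $\xi\sim\mathcal N(0,G)$ whenever $i$ is uniform in a cell of $U$.

Under both $P$ and $\mu$, a Gaussian substitute has law $\mathcal N(0,G)$ and is independent of $(\bar a_j)_j$.

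**Lemma A.3.** *Let $\mu$ be admissible and let $\eta\in(0,1)$ be a constant. Given at most $k$ centers $c_j$ with $\|c_j\|\le M^4$ and radii $t_j\in(0,M^4]$, one can compute in polynomial time a list of tuples with the following property. For every $W$ with $\|w_j-c_j\|\le t_j$ for all $j$, some $U$ in the list has a Gaussian substitute $\xi$ such that*
$$
\|v_j\|_S\le4t_j,\qquad\mathbb E_\mu(v_j^\top x-\xi_j)^2\le\eta^2t_j^2\qquad\text{for all }j .
$$

*Proof.* **A stopping condition.** Suppose that the lines of $U$ have norm at most $M^5$. By Lemma A.1(c), $U$ has at most $M^{10k}$ cells. Call a cell $I$ *large* if $P(I)\ge M^{-A}$. Taking $A\ge10k+11$, the other cells have total $\mu$-mass at most $M^{-3}$.

Compute a pseudo-coupling for each large cell, and set $T(U)=\sum_{I\text{ large}}\mu(I)T_I$. By (1), the average of $\tilde{\mathbb E}_i(v^\top g)^2$ over a large cell is at most $2\|v\|^2$. The inequality $(p+p')^2\le2p^2+2p'^2$ for affine $p,p'$ is valid under pseudo-expectations. Therefore
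$$
\operatorname{tr}T(U)\le6AH,\qquad T(U)\preceq4S,\qquad S\preceq6I_d+2T(U). \tag{3}
$$
In the last bound, the small cells contribute at most $I_d/M$ to $S$.

Take $K$ from Lemma A.2 with accuracy $\eta^2/48$, and let $\zeta=\eta^2/(3kK)$. We claim that $U$ satisfies the conclusion if
$$
\|v_j\|_S\le4t_j\quad\text{and}\quad v_j^\top T(U)v_j\le\zeta t_j^2\qquad\text{for all }j. \tag{4}
$$
To see this, apply Lemma A.2 on each large cell to the rows $v_j^\top/(4t_j)$, and define $\xi$ by rescaling an optimal coupling. On the other cells, draw $\xi$ independently of $i$. Then
$$
\sum_j\frac{\mathbb E_\mu(v_j^\top x-\xi_j)^2}{16t_j^2}\le\frac{\eta^2}{48}+\frac{kK\zeta}{16}+\frac{2k}M\le\frac{\eta^2}{16}.
$$

**The first step.** Let $T_0$ be the matrix $T(U)$ for $U=(c_j)_j$. Let $E_0$ be the span of its eigenvectors with eigenvalues $\lambda_l\ge1$. By (3), $\dim E_0\le6AH$ and $\prod_l\lambda_l^{1/2}\le e^{3AH}$. By Lemma C.2, the Euclidean unit ball of $E_0$ has a $1$-net of polynomial size in the norm $\|\cdot\|_{T_0}$.

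For $\|v\|\le1$, let $h$ be a net point approximating the projection of $v$ on $E_0$. Then $\|v-h\|^2\le2$ and $\|v-h\|_{T_0}^2\le2$, so (3) gives $\|v-h\|_S\le4$. We try all tuples $u_j=c_j+t_jh_j$ with each $h_j$ in the net. One of them satisfies the first half of (4).

**Descent.** Suppose that $U$ satisfies the first half of (4), but that the second half fails for some $j$. Put
$$
z=S^{1/2}v_j/t_j,\qquad T'=S^{-1/2}T(U)S^{-1/2}.
$$
Then $\|z\|\le4$, $T'\preceq4I_d$ and $\operatorname{tr}T'\le6AH$. Let $E$ be the span of the eigenvectors of $T'$ with eigenvalue at least $\zeta/32$, so that $\dim E=\mathcal O(H)$. The projection $z_E$ satisfies
$$
\zeta<z^\top T'z\le4\|z_E\|^2+\zeta/2,
$$
and hence $\|z_E\|^2>\zeta/8$. By Lemma C.2, the ball of radius $4$ in $E$ has a $(\sqrt\zeta/4)$-net of polynomial size. If $h$ is a net point approximating $z_E$, the update $u_j\leftarrow u_j+t_jS^{-1/2}h$ decreases $\|v_j\|_S^2/t_j^2$ by at least $\zeta/16$.

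Thus (4) is reached within $256k/\zeta$ updates. The algorithm explores all choices of $j$ and $h$ to this constant depth and lists every tuple that it visits. The branching is polynomial. Each update moves a line by at most $4t_j$, so all visited lines have norm at most $M^5$. ∎

### A.4 Locating lines across scales

Applying Lemma A.3 at $\mathcal O(H)$ successive scales would give a list of quasi-polynomial size. The following packing bound allows us to prune it.

**Lemma A.4.** *Let $\mu$ be admissible, let $b\in(0,1)$ be a constant, and let $t>0$. Let $\mathcal U$ be a finite set of lines with pairwise distances greater than $200t/b^2$. If $\mu(|y-u^\top x|\le t)\ge b$ for every $u\in\mathcal U$, then $|\mathcal U|\le M^{\mathcal O(1)}$.*

*Proof.* Rescale $y$ and the lines so that $t=1$. Let $z=u-u'$ for independent uniform $u,u'\in\mathcal U$, and put $f(x)=\mathbb E_z\,e^{-(z^\top x)^2/2}$. Let $\varphi_i$ be the fraction of $\mathcal U$ with residual at most one at index $i$. Then $f(x_i)\ge(\varphi_i/e)^2$ and $\mathbb E_\mu\varphi\ge b$. With $p=\lceil8H\rceil$ and $\lambda=e^3/b^2$, Jensen's inequality gives
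$$
\mathbb E_Pf^p\ge M^{-8}(b/e)^{2p}\ge\lambda^{-p}.
$$
Let $z_1,\dots,z_p$ be independent copies of $z$, and put $B_l=I_d+\sum_{h\le l}z_hz_h^\top$. Expanding $f^p$ and using Lemma A.1(b), we get
$$
\lambda^{-p}\le\mathbb E\det(B_p)^{-1/2}+M^{-A}. \tag{5}
$$

Put $D=3\lambda$. Suppose that $l<p$ and $\det B_l<D^{2p}$, and consider the ellipsoid $\mathcal E_l=\{z:z^\top B_l^{-1}z\le D^2\}$. By Lemma C.2, its projection on the span of $z_1,\dots,z_l$ has a $D$-net with at most $9^l\sqrt{\det B_l}\le(9D)^p$ points. Its projection on the orthogonal complement has radius at most $D$. So $\mathcal E_l$ is covered by $(9D)^p$ balls of diameter $2\sqrt2D<200/b^2$.

Every translate of $\mathcal E_l$ therefore contains at most $(9D)^p$ points of $\mathcal U$. Conditioning on the second line in the difference $z_{l+1}$, we obtain
$$
\Pr(z_{l+1}\in\mathcal E_l\mid z_1,\dots,z_l)\le(9D)^p/|\mathcal U| .
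$$
If $z_{l+1}\notin\mathcal E_l$, then $\det B_{l+1}=(1+z_{l+1}^\top B_l^{-1}z_{l+1})\det B_l>D^2\det B_l$. Since the determinants never decrease, it follows that $\Pr(\det B_p<D^{2p})\le p(9D)^p/|\mathcal U|$. Now (5) gives
$$
\lambda^{-p}\le(3\lambda)^{-p}+\frac{p(9D)^p}{|\mathcal U|}+M^{-A}.
$$
Taking $A\ge8\log\lambda+1$ makes the last term at most $\lambda^{-p}/3$. Thus $|\mathcal U|\le3p(9D\lambda)^p=M^{\mathcal O(1)}$. ∎

For an admissible $\mu$ and a level $\beta\in(0,1)$, define the residual quantile
$$
\sigma(w)=\min\{t\ge1/M:\ \mu(|y-w^\top x|\le t)\ge\beta\}.
$$

**Proposition A.1.** *For every constant $\beta\in(0,1)$ there is $K=K(\beta)\ge1$ with the following property. Given an admissible $\mu$ and a constant $\eta\in(0,1)$, one can compute in polynomial time a list of pairs $(U,(s_j)_j)$. For every tuple $W$ of at most $k$ lines of norm at most $M$, some pair in the list has a Gaussian substitute $\xi$ such that*
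$$
\|v_j\|_S\le s_j\le K\sigma(w_j),\qquad\mathbb E_\mu(v_j^\top x-\xi_j)^2\le\eta^2\sigma(w_j)^2\qquad\text{for all }j .
$$

*Proof.* Put $D_1=14\beta^{-3/2}$, $D_2=3200D_1/\beta^2$ and $D_3=2D_2$. Consider the scales $t=2^l/M$, $l\ge0$, up to the first one that is at least $M^3$. Note that $\sigma(w)\le M^3$ when $\|w\|\le M$. We construct sets $\mathcal C_t$ of polynomial size such that
$$
\|w\|\le M,\quad\sigma(w)\le t\qquad\Longrightarrow\qquad\operatorname{dist}(w,\mathcal C_t)\le D_3t. \tag{6}
$$

At the largest scale, take $\mathcal C_t=\{0\}$. Given $\mathcal C_{2t}$, apply Lemma A.3 to each of its points, as a single center with radius $2D_3t$. Choose the accuracy so that the mean squared error is at most $\beta t^2/2$. Keep the resulting lines $u$ that satisfy
$$
\|u\|\le M^4,\qquad\mu(|y-u^\top x|\le D_1t)\ge\beta/4 .
$$
Let $\mathcal C_t$ be a maximal subset of the kept lines with pairwise distances greater than $D_2t$. By Lemma A.4 with $b=\beta/4$, its size is bounded by one polynomial at all scales.

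To prove (6), take such a $w$. It is within $2D_3t$ of $\mathcal C_{2t}$ by induction. Hence some output $u$, with $v=w-u$, has a Gaussian substitute with $\mathbb E_\mu(v^\top x-\xi)^2\le\beta t^2/2$. Write $a=y-u^\top x$, so that
$$
a-\xi=(y-w^\top x)+(v^\top x-\xi).
$$
By Markov's inequality, $|a-\xi|\le2t$ with probability at least $\beta/2$. Since $\xi\sim\mathcal N(0,\|v\|^2)$ is independent of $\bar a$, either $v=0$ or
$$
\beta/2\le\Pr(|\bar a-\xi|\le3t)\le3t/\|v\| .
$$
Thus $\|v\|\le6t/\beta$. Chebyshev's inequality now gives $\Pr(|\xi|>12\beta^{-3/2}t)\le\beta/4$, and so $\mu(|a|\le D_1t)\ge\beta/4$. Also $\|u\|\le M+6t/\beta\le M^4$. The line $u$ is therefore kept, and $\operatorname{dist}(w,\mathcal C_t)\le6t/\beta+D_2t\le D_3t$. This proves (6).

Finally, enumerate all choices of at most $k$ scales $t_j$ and centers $c_j\in\mathcal C_{t_j}$. For each choice, apply Lemma A.3 with radii $D_3t_j$ and accuracy $\eta/(2D_3)$, and set $s_j=4D_3t_j$. By (6), some choice has $\sigma(w_j)\le t_j<2\sigma(w_j)$ and $\|w_j-c_j\|\le D_3t_j$ for all $j$. This gives the claim with $K=8D_3$. ∎

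### A.5 Analysis of the outer loop

We first bound the norms of the lines. To *truncate* a tuple, replace each line of norm greater than $M$ by zero. Since $|y|\le1$, this raises the loss at an index by at most one, and only if $|w^\top x|\le2$ for a replaced line $w$. Lemma A.1(b) with $B=ww^\top$ bounds the probability of this event by $2e^2/M$. Hence
$$
\text{truncation increases }L_n\text{ by at most }15k/M. \tag{7}
$$

Let $W^*=(w_1,\dots,w_k)$ minimize $L_n$ among tuples of lines of norm at most $M$. Put
$$
L_0=L_n(W^*)+1/M\in[1/M,2],\qquad r_j=y-w_j^\top x,\qquad\ell^*=\min_jr_j^2 .
$$
Partition $[n]$ into clusters $J_1,\dots,J_k$ with $r_j^2=\ell^*$ on $J_j$. If $P(J_j\mid R_j)\ge\beta_j$ for a set $R_j$, then Markov's inequality gives
$$
P\Big(r_j^2\le\frac{2L_0}{\beta_jP(R_j)}\ \Big|\ R_j\Big)\ge\frac{\beta_j}2. \tag{8}
$$
The threshold in (8) exceeds $M^{-2}$, so the floor in the definition of $\sigma$ does not affect the bounds derived from it.

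For sets $R_1=[n],R_2,\dots,R_q$, define the loss in which line $j$ may be used only on $R_j$:
$$
\ell_q(i)=\min\{r_j(i)^2:\ j\le q,\ i\in R_j\}.
$$

**Lemma A.5.** *There are constants $\beta_1,\dots,\beta_k\in(0,1]$ for which the following holds. One can compute in polynomial time a list of sequences $(R_1,\dots,R_q)$ with $q\le k$, $R_1=[n]$ and $P(R_j)\ge M^{-8}$. For one of them, after renumbering the lines of $W^*$,*
$$
P(J_j\mid R_j)\ge\beta_j\quad(j\le q),\qquad\mathbb E_P\,\ell_q\le(1+\gamma)L_0 .
$$

*Proof.* At stage $q$, call an index $j\le k$ *settled* if $\mathbb E_P[(\ell_q-\ell^*)1_{J_j}]\le\gamma L_0/k$. A settled index stays settled, because $\ell_q$ decreases with $q$. We construct the sets so that $1,\dots,q$ are settled at stage $q$. We stop when all indices are settled, which gives the required loss bound.

Let $J_1$ be the largest cluster, and take $R_1=[n]$ and $\beta_1=1/k$. Then index $1$ is settled. Now suppose that $R_1,\dots,R_q$ have been constructed and that some index is unsettled.

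**A computable proxy for $\ell_q$.** Put $\delta=\gamma/(12k^2)$. For each $j\le q$, apply Proposition A.1 to the single line $w_j$, with $\mu=P(\cdot\mid R_j)$, level $\beta_j/2$ and $\eta^2=\delta\beta_j/2$. By (8), we obtain $u_j$, $s_j$ and $\xi_j$ such that
$$
\|v_j\|^2+\mathbb E_P[(v_j^\top x)^2\mid R_j]\le s_j^2\le\frac{K_jL_0}{P(R_j)},\qquad
\mathbb E_P[1_{R_j}(v_j^\top x-\xi_j)^2]\le\delta L_0, \tag{9}
$$
where $K_j=2K(\beta_j/2)^2/\beta_j$. With $a_j=y-u_j^\top x=r_j+v_j^\top x$, define $\rho\ge0$ by
$$
\rho(i)^2=\min\{a_j(i)^2+s_j^2:\ j\le q,\ i\in R_j\}.
$$

Let $\Lambda=3\max_{j\le q}K_j/\delta$. Then
$$
r_j^2\le3\Lambda(a_j^2+s_j^2)+3(\xi_j^2-\Lambda s_j^2)_++3(v_j^\top x-\xi_j)^2 .
$$
Given $R_j$, the variable $\xi_j$ is a centered Gaussian of variance at most $s_j^2$. Its fourth moment gives $\mathbb E_P[1_{R_j}(\xi_j^2-\Lambda s_j^2)_+]\le3P(R_j)s_j^2/\Lambda\le\delta L_0$. We average the last display over $\xi_j$ given $i$, and use the index $j$ that attains $\rho(i)$. This yields a function $h\ge0$ with
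$$
\ell_q\le3\Lambda\rho^2+h,\qquad\mathbb E_Ph\le6k\delta L_0=\frac{\gamma L_0}{2k}. \tag{10}
$$
In the other direction, $a_j^2\le2r_j^2+2(v_j^\top x)^2$ and (9) yield a function $h'\ge0$ with
$$
\rho^2\le2\ell_q+h',\qquad\mathbb E_Ph'\le3L_0\sum_{j\le q}K_j. \tag{11}
$$
We also have $\rho\le M^3$, since $s_1^2\le2K_1$ and $|a_1|\le1+M^2+s_1M$.

**The next set.** Let $\kappa=\gamma/(6k\Lambda)$. By (10), each unsettled $j$ has $\mathbb E_P[\rho^21_{J_j}]>\kappa L_0$. Let $\theta^*\le M^3$ be the smallest $\theta$ such that
$$
\mathbb E_P[\min(\rho,\theta)^21_{J_j}]=\kappa L_0\quad\text{for some unsettled }j,
$$
and renumber this $j$ as $q+1$. We use the minimality of $\theta^*$ on the unsettled clusters and (11) on the settled ones. This gives
$$
\mathbb E_P\min(\rho,\theta^*)^2\le K'L_0,\qquad K'=k\kappa+4+3\sum_{j\le q}K_j .
$$
With $\beta_{q+1}=\kappa/(2K')$, it follows that
$$
\int_0^{\theta^*}2\theta\,\big[P(J_{q+1}\cap\{\rho>\theta\})-\beta_{q+1}P(\rho>\theta)\big]\,d\theta\ge\frac{\kappa L_0}2 .
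$$
For some $\theta<\theta^*$, the bracket is therefore at least $\kappa L_0/(2M^6)\ge M^{-8}$. Set $R_{q+1}=\{\rho>\theta\}$. Then $P(R_{q+1})\ge M^{-8}$ and $P(J_{q+1}\mid R_{q+1})\ge\beta_{q+1}$.

On $J_{q+1}\cap R_{q+1}$ we have $\ell_{q+1}=\ell^*$. On the rest of $J_{q+1}$ we have $\rho\le\theta^*$, so (10) gives
$$
\mathbb E_P[\ell_q1_{J_{q+1}\setminus R_{q+1}}]\le3\Lambda\kappa L_0+\frac{\gamma L_0}{2k}=\frac{\gamma L_0}k .
$$
Thus $q+1$ is settled.

**Enumeration.** The construction uses $W^*$ only to select $(u_q,s_q)$ from a polynomial list, to select one of at most $n+1$ level sets of $\rho$, and to decide when to stop. The algorithm tries all these choices for at most $k$ rounds, discarding sets of mass below $M^{-8}$. ∎

### A.6 Proof of Theorem 3.1

For each sequence from Lemma A.5, apply Proposition A.1 with
$$
\mu=\frac1q\sum_{j\le q}P(\cdot\mid R_j),\qquad\beta=\frac{\min_j\beta_j}{2k},\qquad\eta=\frac\gamma2\sqrt{\frac\beta k}.
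$$
The algorithm performs the rounding below for every resulting pair $(U,(s_j)_j)$. For the analysis, fix the successful sequence and the pair that corresponds to $(w_1,\dots,w_q)$.

By (8), $kP(R_j)\sigma(w_j)^2\le L_0/\beta$. Also, $\mathbb E_P[1_{R_j}f]\le kP(R_j)\mathbb E_\mu f$ for all $f\ge0$. Let $e_1,\dots,e_q$ be random variables with $\mathbb E_\mu e_j^2\le\eta^2\sigma(w_j)^2$. Using at each index the line that attains $\ell_q$, we get
$$
\Big(\mathbb E_P\min_{j\le q}(r_j+e_j)^2\Big)^{1/2}
\le(\mathbb E_P\ell_q)^{1/2}+\Big(\sum_j\mathbb E_P[1_{R_j}e_j^2]\Big)^{1/2}
\le(1+\gamma)\sqrt{L_0}. \tag{12}
$$

Let $\varrho=\max_i\|x_i\|$ and $\tau_i=\|x_i\|/\varrho$. By Lemma A.1(c), there is a constant $C_2$ such that $d\ge C_2\log n$ implies $\tau_i^{-k}\le1+\gamma$ for all $i$. We consider two cases.

**Low dimension, $d<C_2\log n$.** For each $j$, list an $(\eta s_j/K)$-net of the ball $\{w:\|w-u_j\|_S\le s_j\}$ in the norm $\|\cdot\|_S$. By Lemma C.2, it has polynomial size. Some tuple $W'$ of net points satisfies $\|w_j-w_j'\|_S\le\eta\sigma(w_j)$ for all $j$. Applying (12) with $e_j=(w_j-w_j')^\top x$ gives $L_n(W')\le(1+\gamma)^2L_0$.

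**High dimension, $d\ge C_2\log n$.** Let $G$ be the Gram matrix of $v_1,\dots,v_q$. The entries of $G^{1/2}$ are at most $M^4$ in absolute value. So a fixed polynomial grid of $q\times q$ matrices contains some $B$ with $\|B-G^{1/2}\|_F\le M^{-2}$. For each $B$ in the grid, draw $\Gamma\in\mathbb R^{q\times d}$ with independent standard Gaussian entries. Let $w_j'$ be $u_j$ plus the $j$-th row of $B\Gamma/\varrho$.

The vector $\Gamma x_i/\varrho$ has law $\mathcal N(0,\tau_i^2I_q)$. Since $\tau_i\le1$, its density is at most $\tau_i^{-q}\le1+\gamma$ times the standard Gaussian density. With $g\sim\mathcal N(0,I_q)$ independent of $i$, we obtain
$$
\mathbb E_\Gamma L_n(W')\le(1+\gamma)\,\mathbb E_P\mathbb E_g\min_j\big(a_j-(Bg)_j\big)^2 .
$$
Under $P$, the pairs $(\bar a,G^{1/2}g)$ and $(\bar a,\xi)$ have the same law. We replace $B$ by $G^{1/2}$ and $a$ by $\bar a$, use this identity, and then replace $\bar a$ by $a$. Each replacement costs at most $M^{-2}$ in $L^2$. Since $a_j-\xi_j=r_j+(v_j^\top x-\xi_j)$, (12) gives
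$$
\Big(\mathbb E_P\mathbb E_g\min_j\big(a_j-(Bg)_j\big)^2\Big)^{1/2}\le(1+\gamma)\sqrt{L_0}+3M^{-2}\le(1+\gamma)^2\sqrt{L_0}.
$$
By Markov's inequality, $L_n(W')\le(1+\gamma)^6L_0$ with probability at least $\gamma/2$. Repeating each draw $M$ times reduces the failure probability to $e^{-\gamma M/2}\le\varepsilon$.

In both cases, the algorithm pads every candidate with zeros to $k$ lines, truncates it, and returns the candidate of least empirical loss. Using (7) twice,
$$
L_n(\widehat W)\le(1+\gamma)^6\Big(\inf_WL_n(W)+\frac{16k}M\Big)+\frac{15k}M .
$$
The returned lines have norm at most $M\le n^{1/20}$. Running the argument with $\gamma/12$ in place of $\gamma$ proves the theorem. ∎

## B Proof of the theorems in Section 4

### B.1 Proof of Theorem 4.1

First suppose that $|y|\le1$, and fix an accuracy $\varepsilon'\in(0,1)$. Take $n$ to be a sufficiently large constant power of $2d/\varepsilon'$, and put $N=n^{1/20}$.

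Consider tuples whose lines have norm at most $N$. On $\{\|x\|\le N\}$, their loss is at most $4N^4$ and is $\mathcal O(N^3)$-Lipschitz in the tuple. The complement has probability at most $e^{-N^2/8}$, and its contribution to $L$ is $e^{-\Omega(N^2)}$. Hoeffding's inequality and a net of logarithmic size $\mathcal O(kd\log N)$ show that, with probability at least $1-\varepsilon'$, we have $|L_n-L|\le1/N$ for all these tuples.

As in (7), replacing lines of norm greater than $N$ by zero raises $L$ by at most $2k/N$. Hence $\inf_WL_n(W)\le\mathrm{OPT}+(2k+1)/N$. By Theorem 3.1, with probability at least $1-3\varepsilon'$,
$$
L(\widehat W)\le(1+\gamma)\Big(\mathrm{OPT}+\frac{2k+1}N\Big)+\varepsilon'+\frac1N\le(1+\gamma)\mathrm{OPT}+2\varepsilon'.
$$

For general labels, let $\bar y$ be $y$ clipped to $[-b,b]$, where $b=22/\varepsilon$. Let $\bar L$ be the corresponding loss. Since $\mathbb E(y-\bar y)^2\le b^{-2}$, every tuple satisfies $|\sqrt L-\sqrt{\bar L}|\le1/b$. Both optimal losses are at most one, so $\inf\bar L\le\mathrm{OPT}+3/b$.

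Apply the bounded case to $\bar y/b$ with $\varepsilon'=\varepsilon/(4b^2)$, and multiply the output by $b$. This gives $\bar L(\widehat W)\le(1+\gamma)\inf\bar L+\varepsilon/2\le5/2$. Consequently,
$$
L(\widehat W)\le\bar L(\widehat W)+\frac5b\le(1+\gamma)\mathrm{OPT}+\frac\varepsilon2+\frac{11}b=(1+\gamma)\mathrm{OPT}+\varepsilon .\qquad∎
$$

### B.2 Proof of Theorem 4.2

**The null law.** Let $y$ be uniform on $\{0,1\}$ and independent of $x$. Its loss $L_\varnothing$ depends only on the Gram matrix of $(w_1,w_2)$, so we may minimize it in dimension two. Let $L^*$ be the infimum.

A single line has loss at least $1/2$. The pair $(b,-b)$ has loss $1/2-\sqrt{2/\pi}\,\|b\|+\|b\|^2$, so $L^*<1/2$. By Fatou's lemma, a minimizing sequence cannot contain a line whose norm tends to infinity. A minimizer therefore exists, and it has the form $(a+b,a-b)$ with $b\ne0$.

For a pair $W$, let $\ell_W(x,y)$ be its pointwise loss, and put $f_W(x)=\ell_W(x,1)-\ell_W(x,0)$. At the minimizer, $\ell_W(x,y)=(|y-a^\top x|-|b^\top x|)^2$, and so
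$$
f_W(x)=1-2a^\top x-2|b^\top x|\big(|1-a^\top x|-|a^\top x|\big).
$$
Let $F(t)$ be the mean of this function given $b^\top x/\|b\|=t$. Then $F$ is an affine function minus $2\|b\|\,|t|\,\chi(t)$, where $\chi$ is continuous. Moreover, $\chi(0)=\mathbb E|1-Z|-\mathbb E|Z|>0$ for a centered, possibly degenerate, Gaussian $Z$. Thus $F$ is continuous but not differentiable at zero, and it is not a polynomial.

**The planted laws.** Let $m=8p$. The distance $c$ in $L^1(\mathcal N(0,1))$ from $F$ to the polynomials of degree less than $m$ is positive. By duality, there is $h:\mathbb R\to[-1,1]$ that is orthogonal to these polynomials and has $\mathbb E[hF]=-c$. For a unit vector $v$, put $h_v(x)=h(v^\top x)$, and define a law by $\Pr(y=1\mid x)=(1+h_v(x))/2$. Its loss is
$$
L_v(W)=L_\varnothing(W)+\tfrac12\mathbb E[h_vf_W].
$$
Rotating the null minimizer so that $b$ points along $v$ shows that $\inf L_v\le L^*-c/2$. In particular, $L^*>0$. Set $\gamma=c/8$. A successful algorithm must return a pair with $L_v(\widehat W)\le L^*-c/4$.

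**Indistinguishability.** The Hermite expansion gives $|\mathbb E[h_vh_{v'}]|\le|v^\top v'|^m$. For $v,v'$ independent and uniform on the sphere, $\mathbb E(v^\top v')^{2m}\le(2m/d)^m$. The operator $\mathbb E_v[h_v\otimes h_v]$ on $L^2(\nu)$ thus has Hilbert–Schmidt norm at most $(2m/d)^{m/2}$. By Markov's inequality, every fixed $f\in L^2(\nu)$ satisfies
$$
\Pr_v\big(|\mathbb E[h_vf]|>d^{-p}\|f\|_{L^2(\nu)}\big)\le(2m)^{m/2}d^{-2p}. \tag{13}
$$

Run the algorithm with the exact null expectations as answers. Its queries and its output $\widehat W$ are then independent of $v$. The planted and null means of a query $\phi$ differ by $\mathbb E[h_vf]$, where $f=(\phi(\cdot,1)-\phi(\cdot,0))/2$. By (13) and a union bound, all answers are valid for the planted law with probability $1-o(1)$.

Since $\sqrt{\ell_W}$ is $1$-Lipschitz in $y$, we have $\|f_W\|_{L^2(\nu)}^2\le4L_\varnothing(W)$. Applying (13) once more shows that, with probability $1-o(1)$,
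$$
L_v(\widehat W)\ge L_\varnothing(\widehat W)-d^{-p}\sqrt{L_\varnothing(\widehat W)}\ge L^*-o(1).
$$
For large $d$, there is therefore a direction $v$ on which the algorithm fails with probability greater than $1/3$. ∎

## C Auxiliary Results

**Proposition C.1 (Talagrand, 1996).** *Every probability measure $\pi$ on $\mathbb R^d$ satisfies $\mathsf W_2^2(\pi,\nu)\le2\,\mathrm{KL}(\pi\|\nu)$. In particular, $\mathsf W_2^2(\nu(\cdot\mid F),\nu)\le2\log(1/\nu(F))$.*

**Proposition C.2 (Theorem 6.9 in Villani, 2009).** *Let $\pi_l$ and $\pi$ be laws on $\mathbb R^k$ with finite second moments. Then $\mathsf W_2(\pi_l,\pi)\to0$ if and only if $\pi_l\to\pi$ weakly and $\int\|z\|^2d\pi_l\to\int\|z\|^2d\pi$.*

The last two lemmas are classical, and we include their short proofs.

**Lemma C.1 (Gaussian quadrature).** *For every univariate pseudo-expectation of degree $2m$, there is a probability measure on $\mathbb R$ with the same moments up to order $2m-1$.*

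*Proof.* Equip the polynomials of degree at most $m-1$ with the form $\langle p,q\rangle=\tilde{\mathbb E}[pq]$, and take the quotient by its null space. By Cauchy–Schwarz, $\langle Xp,q\rangle=\tilde{\mathbb E}[t\,p(t)q(t)]$ defines a self-adjoint operator $X$ on the quotient. We have $X^l1=t^l$ for $l\le m-1$, and hence $\langle X^l1,1\rangle=\tilde{\mathbb E}t^l$ for $l\le2m-1$. The spectral measure of $X$ at the vector $1$ has the required moments. ∎

**Lemma C.2.** *A centered ellipsoid in $\mathbb R^r$ with semi-axes $b_1,\dots,b_r\ge1$ contains a Euclidean $1$-net of itself with at most $9^r\prod_lb_l$ points. The net can be listed in time polynomial in this bound.*

*Proof.* In the principal axes, take the points of $r^{-1/2}\mathbb Z^r$ that lie in the ellipsoid. Rounding each coordinate toward zero shows that they form a $1$-net. The cubes of side $r^{-1/2}$ centered at these points have disjoint interiors and lie in the doubled ellipsoid. Comparing volumes bounds their number by $(2\sqrt{2\pi e})^r\prod_lb_l$. They can be listed one coordinate at a time, since every feasible prefix can be completed with zeros. ∎
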